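# Rounded Hinge-Loss Markov Random Fields and the Limits of Their Expressivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hinge-loss Markov random fields (HL-MRFs) replace discrete graphical models with log-concave densities. Bach, Broecheler, Huang, and Getoor showed that rounding the most probable state of an HL-MRF approximates the most probable state of a logic-based discrete model. We ask whether this connection extends to distributions: can rounded samples from an HL-MRF reproduce the discrete model? We allow any number of latent variables, any weights and hard constraints, and any rounding by linear thresholds with log-concave noise.

Suppose that each of the $n$ rounded variables is true, and each pair agrees, with probability in $[\delta,1-\delta]$. We prove that Gibbs sampling on the rounded distribution has relaxation time $O(n^3\delta^{-1}\log^9(n/\delta))$, and we construct HL-MRFs that attain this bound up to logarithmic factors. Under this pairwise condition, no HL-MRF of any size represents a model on which Gibbs sampling is slower. Models that satisfy the condition and have two well-separated phases cannot even be approximated. For the Curie–Weiss model, representation is possible exactly up to the critical point.

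**Keywords:** Probabilistic graphical models, expressivity, log-concave distributions, Gibbs sampling

## 1. Introduction

A common way to make a discrete model tractable is to replace it with a convex one and round the result. Bach et al. (2017) develop this approach into hinge-loss Markov random fields (HL-MRFs) and the language probabilistic soft logic (PSL). Two of their results concern discrete models. First, every Boolean Markov random field (MRF) can be written with the weighted clauses that PSL accepts. Second, a most probable (MAP) state of the resulting HL-MRF can be rounded to an assignment with three quarters of the optimal clause weight.

An HL-MRF also defines a density, and Bach et al. name sampling and marginal inference as directions for future work. The density is log-concave, so it can be sampled in polynomial time (Lovász and Vempala, 2007). One might therefore hope to extend their results from MAP states to distributions. We would encode a difficult discrete model as an HL-MRF, perhaps with many latent variables, and round samples from it.

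In this paper, we prove a limit on any such extension. Our only assumption on the discrete model is *nondegeneracy*: no variable is nearly constant, and no two variables are nearly equal or nearly opposite. Every logic-based MRF with bounded clause weight per variable has this property. We show that if a $\delta$-nondegenerate distribution is obtained by thresholding a log-concave vector, then the ordinary Gibbs sampler for that distribution has relaxation time $\widetilde O(n^3/\delta)$. The bound does not depend on the size or the weights of the continuous model, and it uses no complexity-theoretic assumption.

Our second contribution is a matching construction. We give HL-MRFs with $O(\log n)$ variables whose roundings are $\delta$-nondegenerate and have relaxation time $\widetilde\Omega(n^3/\delta)$. The dependence on both parameters is thus optimal up to logarithms.

We then consider approximate representation. A nondegenerate model that concentrates on two phases of constant mass at linear Hamming distance stays a constant total variation distance from every rounded HL-MRF. The basic rule that propagates a label along the links of a network already produces such models.

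Geometrically, the upper bound says that when hyperplanes cut a log-concave measure into cells, a condition on single hyperplanes and pairs rules out severe bottlenecks among the cells, however thin or improbable the cells are. We know of no earlier polynomial bound of this kind, even for Gaussian measures.

Section 2 defines rounded HL-MRFs. Section 3 gives the two bounds on relaxation time, and Section 4 derives the limits on expressivity. Section 5 discusses related work. The longer proofs are in the appendices.

## 2. Rounded Hinge-Loss Markov Random Fields

We first specify what it means for an HL-MRF to represent a Boolean distribution. Throughout, $n\ge2$, logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Definition

An HL-MRF is a distribution on $y\in[0,1]^N$ with density proportional to
$$\exp\Big(-\sum_j w_j\max\{\ell_j(y),0\}^{p_j}\Big),$$
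restricted by linear constraints. The functions $\ell_j$ are affine, $w_j\ge0$, and $p_j\in\{1,2\}$. We take densities relative to the affine hull of the support. Every HL-MRF is log-concave.

**Definition 1.** Let $y$ be drawn from an HL-MRF with any number of variables. Let $T_1,\dots,T_n$ be affine functions, and let $\xi\in\mathbb R^n$ be an independent log-concave vector, possibly constant. The law of
$$X=\big(\mathbf 1[T_i(y)>\xi_i]\big)_{i=1}^n$$
is a **rounded HL-MRF**. A distribution on $\{0,1\}^n$ is **representable** if it is a limit of rounded HL-MRFs.

This definition includes thresholding at $1/2$, logistic and probit rounding, and the rounding probabilities $y_i/2+1/4$ of Goemans and Williamson (1994) that Bach et al. use. Some restriction on rounding is necessary, since an arbitrary function of one uniform variable can have any distribution.

Products and affine images preserve log-concavity. A rounded HL-MRF is therefore the law of the *sign vector* $(\mathbf 1[Y_i>0])_i$ of a log-concave vector $Y\in\mathbb R^n$. Our upper bounds use only this fact.

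### 2.2 Gibbs Sampling

The Gibbs sampler for a distribution $\nu$ on $\{0,1\}^n$ repeatedly picks a uniformly random variable and resamples it given the others. Define
$$\mathcal E(f)=\sum_{i=1}^n\mathbb E\operatorname{Var}(f(X)\mid X_{-i})=\sum_{\{x,x'\}}\frac{\nu(x)\nu(x')}{\nu(x)+\nu(x')}\big(f(x)-f(x')\big)^2,$$
where the last sum is over edges of the hypercube and $0/0=0$. The *relaxation time* $t_{\rm rel}(\nu)$, the inverse of the spectral gap, is the least number such that
$$\operatorname{Var}_\nu f\le \frac{t_{\rm rel}(\nu)}{n}\,\mathcal E(f)\qquad\text{for all }f. \tag{1}$$
From any state $x$ in the support, the sampler comes within total variation distance $\varepsilon$ of $\nu$ in $\lceil t_{\rm rel}\log(1/(\varepsilon\nu(x)))\rceil$ steps.

If two variables are always equal, the sampler cannot change either one. The next definition excludes this obstruction quantitatively.

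**Definition 2.** A distribution on $\{0,1\}^n$ is **$\delta$-nondegenerate** if, for all $i\ne j$, the events $X_i=1$ and $X_i=X_j$ each have probability in $[\delta,1-\delta]$.

The condition involves only marginals of one or two variables. It does not require full support, and it need not survive conditioning.

## 3. Relaxation Time

In this section, we determine the largest relaxation time of a nondegenerate rounded HL-MRF, up to logarithmic factors.

### 3.1 Upper Bound

**Theorem 3.** *Let $\nu$ be a $\delta$-nondegenerate distribution on $\{0,1\}^n$. If $\nu$ is representable, or more generally is a limit of laws of sign vectors of log-concave vectors, then*
$$t_{\rm rel}(\nu)\le C\,\frac{n^3}{\delta}\log^9\frac n\delta .$$

The proof is in Appendix A. It moves the continuous mass of a set of Boolean states outward along line segments. Each segment crosses each threshold at most once, so it traces a path in the hypercube. Log-concavity keeps these paths from being congested. The Gibbs sampler can follow a path if the segment spends enough time between consecutive crossings.

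The difficulty is to keep the crossings apart when the starting set is arbitrarily improbable. We do so by generating both ends of each segment from a common source, the one associated with the *moment map* of the continuous distribution. Bounds on the derivatives of this map then control near-simultaneous crossings, independently of the dimension and of the starting set.

### 3.2 A Matching Construction

The bound is attained when all variables are close to a common latent signal and differ from it through a few other latent variables.

**Theorem 4.** *For every $n\ge2$ and $0<\delta\le1/5$, there is an HL-MRF with $O(\log n)$ variables that has a $\delta$-nondegenerate rounding $\nu$ with*
$$t_{\rm rel}(\nu)\ge\frac{n^3}{C\,\delta\log^{3/2}n}.$$

**Proof.** Choose unit vectors $a_1,\dots,a_n\in\mathbb R^k$, with $k=O(\log n)$, such that $|a_i\cdot a_j|\le1/2$ for $i\neq j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Let $(Z_0,Z)$ be standard Gaussian in $\mathbb R\times\mathbb R^k$, put $\gamma=5\delta$, and set
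$$X_i=\mathbf 1[Z_0+\gamma\,a_i\cdot Z>0].$$

Any two of the thresholded Gaussians have correlation $r\in[1/4,\,1-\gamma^2/4]$. Hence
$$\mathbb P(X_i\ne X_j)=\frac{\arccos r}{\pi}\in\Big[\frac{\gamma}{\pi\sqrt2},\frac12\Big],\qquad \operatorname{Cov}(X_i,X_j)=\frac{\arcsin r}{2\pi}\ge\frac1{8\pi}.$$
So Definition 2 holds with strict inequalities, and $f(x)=\sum_ix_i$ has variance at least $n^2/(8\pi)$.

Next we bound $\mathcal E(f)$. The probability $q$ that $X$ is not a constant vector satisfies
$$q\le\mathbb P\big(|Z_0|\le\gamma\max_i|a_i\cdot Z|\big)\le\gamma\sqrt{2\log 2n}.$$
Each edge contributes at most $\min\{\nu(x),\nu(x')\}$ to $\mathcal E(f)$. The edges at the two constant vectors therefore contribute at most $2q$.

Any $k+2$ of the linear forms are dependent, so the support of $\nu$ has VC dimension at most $k+1$. A subset $U$ of the hypercube with VC dimension at most $k+1$ spans at most $(k+1)|U|$ edges (Haussler et al., 1994). Let $U_s$ be the set of nonconstant states of mass greater than $s$. The remaining edges contribute at most $\int_0^\infty(k+1)|U_s|\,ds=(k+1)q$. Thus $\mathcal E(f)\le C\delta\log^{3/2}n$, and (1) gives the bound.

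Finally, a standard Gaussian restricted to a box and rescaled is an HL-MRF with squared hinges. As the box grows, its rounding converges to the law above, and so do the variance and $\mathcal E(f)$. ∎

## 4. Expressivity

We now apply these bounds to the logic-based MRFs of Bach et al., in which $\log\nu(x)$ is, up to a constant, the total weight of the clauses that $x$ satisfies.

### 4.1 Exact Representation

**Corollary 5.** *Let $\nu$ be a logic-based MRF in which the clauses containing any one variable have total weight at most $w$. If*
$$t_{\rm rel}(\nu)>Ce^{w}n^3(w+\log n)^9,$$
*then $\nu$ is not representable.*

**Proof.** Given the other variables, each variable takes each value with probability at least $\delta=1/(1+e^w)$. So $\nu$ is $\delta$-nondegenerate, and Theorem 3 applies. ∎

In such a model every state has mass at least $\delta^n$. For bounded $w$, representability therefore implies that Gibbs sampling on the original clauses already mixes in $\widetilde O(n^4)$ steps from every starting state.

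### 4.2 Approximate Representation

The same method shows that a representable distribution must place a constant amount of mass between any two distant phases.

**Theorem 6.** *For all $\alpha,\gamma,\delta>0$, there is $c>0$ such that the following holds for every $n$. Let $\nu$ be representable and $\delta$-nondegenerate. If $A,B\subseteq\{0,1\}^n$ each have mass at least $\alpha$ and are at Hamming distance at least $\max\{\gamma n,2\}$, then $\nu(A\cup B)\le1-c$.*

The proof is in Appendix B. As an application, consider the rule

`w : Link(A, B) && Label(A) -> Label(B)`

on an observed undirected graph with $n$ vertices. Under Boolean semantics it defines the ferromagnetic Ising model, in which each edge with unequal labels costs $w$. Let $d_n$ be the total variation distance from this model to the set of representable distributions.

**Corollary 7.**

*(a) On the complete graph with $w=2\beta/n$ and fixed $\beta>0$, we have $d_n=0$ for all $n$ if $\beta\le1$, and $\liminf_n d_n>0$ if $\beta>1$.*

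*(b) Consider graphs of bounded degree in which every set $U$ of at most $n/2$ vertices has at least $h|U|$ outgoing edges, for a fixed $h>0$. For every fixed $w\ge3/h$, we have $\liminf_n d_n>0$.*

**Proof.** Let $M(x)=\sum_i(2x_i-1)$. The model in (a) is the Curie–Weiss model, $\nu(x)\propto\exp(\beta M(x)^2/2n)$.

For $\beta\le1$ we use the classical Hubbard–Stratonovich transformation. The function $U(z)=nz^2/(2\beta)-n\log\cosh z$ is convex. Draw $z$ with density proportional to $e^{-U}$, and set each $X_i=1$ independently with probability $e^z/(2\cosh z)$. This is logistic rounding, and
$$\mathbb P(X=x)\propto\int e^{-nz^2/(2\beta)+zM(x)}\,dz\propto\nu(x).$$
On a bounded interval, a piecewise-linear interpolant of $U$ is a constant plus a nonnegative combination of hinges. Refining the interpolant and enlarging the interval shows that $\nu$ is representable.

For $\beta>1$, the law of $M/n$ converges to the uniform distribution on $\{-m,m\}$ for some $m>0$ (Ellis, 1985). Take $A=\{M\ge mn/2\}$ and $B=\{M\le-mn/2\}$. In (b), take $A=\{M\ge n/3\}$ and $B=\{M\le-n/3\}$. The other states have total mass at most $2^ne^{-whn/3}\to0$.

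In both cases $A$ and $B$ are at linear distance, their masses tend to $1/2$, and the models are $\delta$-nondegenerate for a fixed $\delta$. If $d_n\to0$ along a subsequence, the approximating distributions would eventually have these properties with $\delta/2$ in place of $\delta$. This contradicts Theorem 6. ∎

## 5. Related Work

### 5.1 Continuous Representations of Discrete Models

Gaussian auxiliary variables have long been used to study Ising models, and Zhang et al. (2012) use them for sampling. Bauerschmidt and Bodineau (2019) derive a log-Sobolev inequality when the auxiliary measure is strongly log-concave. Eldan et al. (2022) prove a spectral gap for the Gibbs sampler under the same spectral condition. The positive half of Corollary 7(a) is an instance of this known construction. These works analyze one representation, whereas Theorems 3 and 6 constrain every log-concave representation with threshold rounding, including rounding without noise.

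Thresholded Gaussians are also used directly as models of binary data. Wohrer (2019) compares Gaussian latent variable models with Ising models. For MAP inference, Chan et al. (2016) prove size lower bounds for linear programming relaxations. Our limits concern distributions and hold at every size.

### 5.2 Geometric Random Walks

Dyer et al. (1991) and Karzanov and Khachiyan (1991) use convex isoperimetry to analyze walks on congruent cells. Marc (2026) bounds the mixing time of the unweighted walk on the cells of a generic arrangement in three dimensions. Our cells have arbitrary dimension, shape, and mass.

The closest method is that of Fernandez (2026), who improves the isoperimetric bounds of Laddha and Vempala (2021) for coordinate hit-and-run in a convex body. He builds canonical paths from optimal transport rays and stops them early for small sets. Our proof shares this outline. His walk is continuous, and his bounds depend on the roundness of the body. Our setting has no roundness assumption, and its main issue is the separation of crossings.

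### 5.3 Optimal Transport

The congestion bound in Lemma 12 is the displacement convexity of McCann (1997), applied along the generalized geodesics of Ambrosio et al. (2008). Moment maps were constructed by Berman and Berndtsson (2013) and Cordero-Erausquin and Klartag (2015). We use the differential calculus for them developed by Klartag (2014) and the Poincaré inequality of Klartag and Kolesnikov (2015). The second-moment step in Lemma 10 follows Klartag (2014) and Chen and Klartag (2026). The main new steps are Lemmas 11 and 13, which turn derivative bounds into separation of crossings.

## 6. Conclusion

We have shown how far the connection between HL-MRFs and discrete models extends beyond MAP inference. Among $\delta$-nondegenerate distributions, the largest relaxation time of a rounded HL-MRF is $n^3/\delta$ up to logarithmic factors. Adding latent variables, hard constraints, or other convex potentials does not raise this limit. The guarantees of Bach et al. for rounded MAP states are unaffected.

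We have not tried to optimize the logarithmic factors. Theorem 3 is a necessary condition for representability, and we do not claim that it is sufficient. We also leave open whether the exponent three is optimal for the narrower class in Corollary 5, and whether the results extend to categorical variables.

## Appendix A. Proof of Theorem 3

We first reduce to a smooth model and establish estimates for its moment map. We then construct the paths, show that their crossings are separated, and deduce (1).

### A.1 Preliminaries

Call a log-concave distribution *regular* if it has density $e^{-V}$ on a bounded open convex set, where $V$ is smooth and $V$ and all its derivatives are bounded. Adding a small Gaussian to a log-concave vector $Y$ and conditioning on a large ball gives a regular vector. If the signs of $Y$ are nondegenerate, then no $Y_i$ has an atom, so this changes their law by arbitrarily little. Both $\operatorname{Var}_\nu f$ and $\mathcal E(f)$ are continuous in $\nu$. After halving $\delta$, we may therefore assume that $Y$ is regular.

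Rescale each $Y_i$ to have variance one. We can then write
$$Y_i(z)=a_i\cdot z+m_i,\qquad X(z)=(\mathbf 1[Y_i(z)>0])_{i},$$
where the $a_i$ are linearly independent unit vectors and $\nu$ is the law of $X(Z)$. Here $Z$ has a regular law $\mu=e^{-V}dz$ on $\mathbb R^n$ with mean zero and identity covariance.

We use the following published results.

**(F1)** A real log-concave variable of variance one has density at most one. Every real log-concave $R$ satisfies $\mathbb P(|R|>x\|R\|_2)\le e^{1-x}$ (Lovász and Vempala, 2007, Lemmas 5.5 and 5.7).

**(F2)** There is a smooth convex $\varphi:\mathbb R^n\to\mathbb R$, tending to infinity at infinity, such that $\rho=e^{-\varphi}$ is a probability density and the moment map $\nabla\varphi$ pushes $\rho$ to $\mu$. Its Hessian $H=\nabla^2\varphi$ is positive definite and bounded, and
$$e^{-V(\nabla\varphi)}\det H=\rho \tag{2}$$
(Klartag, 2014, Section 1 and Theorem 1.1).

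From now on $W$ has density $\rho$, and functions of $w\in\mathbb R^n$ inside expectations are evaluated at $W$.

**(F3)** Let $F$ be a function of positive definite matrices that is 1-Lipschitz for the metric $\|\log(A^{-1/2}BA^{-1/2})\|_{\rm HS}$. The law of $F(H)$ satisfies a Poincaré inequality with constant 4 (Klartag and Kolesnikov, 2015, Theorem 5.1). Consequently $\operatorname{Var}F(H)\le4$ and, by Bobkov and Ledoux (1997, Proposition 4.1),
$$\mathbb E\,e^{-pF(H)}\le\frac{1+p}{1-p}\,e^{-p\,\mathbb EF(H)}\qquad(0\le p<1).$$
This applies to the logarithm of the smallest or largest eigenvalue of the restriction to a fixed subspace, because distance at most $r$ implies $e^{-r}A\preceq B\preceq e^rA$.

**(F4)** If $\Theta$ is injective and approximately differentiable on a measurable set $E\subseteq\mathbb R^d$, with values in $\mathbb R^d$, then $\int_EF(\Theta)|\det D\Theta|\le\int F$ for all measurable $F\ge0$. This is the area formula (Ambrosio et al., 2008, Section 5.5).

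Nondegeneracy enters the proof only through the next lemma.

**Lemma 8.** *For all $i\neq j$ and $r\in\mathbb R$, we have $|m_i|\le\log(e/\delta)$ and*
$$\|Y_j(Z)-rY_i(Z)\|_2\ge\frac{\delta}{4\log(2e/\delta)}.$$

**Proof.** With probability at least $\delta$ we have $|Y_i-m_i|\ge|m_i|$, so (F1) gives the first claim. For the second, $|Y_j-rY_i|\ge|Y_j|$ holds on the event $X_i\ne X_j$ if $r\ge0$, and on the event $X_i=X_j$ if $r<0$. Also $\mathbb P(|Y_j|\le\delta/4)\le\delta/2$. Hence $\mathbb P(|Y_j-rY_i|>\delta/4)\ge\delta/2$, and (F1) applies again. ∎

### A.2 Estimates for the Moment Map

Integration by parts gives $\mathbb EH=\mathbb E[\nabla\varphi\,\nabla\varphi^\top]=I$. Define
$$\mathcal LF=\operatorname{tr}(H^{-1}\nabla^2F)-\nabla V(\nabla\varphi)\cdot\nabla F,\qquad\Gamma(F)=\nabla F\cdot H^{-1}\nabla F.$$
Differentiating the logarithm of (2) once shows that $\rho\,\mathcal LF=\operatorname{div}(\rho H^{-1}\nabla F)$. Differentiating it twice in a fixed direction $\theta$, and using the convexity of $V$, gives
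$$\mathcal L(\theta\cdot H\theta)\ge\operatorname{tr}\big((H^{-1}\partial_\theta H)^2\big)-\theta\cdot H\theta. \tag{3}$$

**Lemma 9.** *If $F$ is smooth and bounded and $\mathcal LF$ is bounded below, then $\mathbb E\,\mathcal LF\le0$.*

**Proof.** The function $\mathcal L\varphi=n-\nabla V(\nabla\varphi)\cdot\nabla\varphi$ is bounded. For a bounded smooth $\zeta$ that vanishes on $[3,\infty)$, integration by parts gives
$$\mathbb E[\zeta'(\varphi/k)\Gamma(\varphi)]=-k\,\mathbb E[\zeta(\varphi/k)\mathcal L\varphi]=O(k)\qquad(k\to\infty).$$
Choosing $\zeta$ nonincreasing with $\zeta'\le-1$ on $[1,2]$ shows that $\mathbb E[\Gamma(\varphi);\,k\le\varphi\le2k]=O(k)$.

Now let $\zeta$ decrease from 1 to 0 on $[1,2]$ and be constant on either side, and put $\zeta_k=\zeta(\varphi/k)$. Then $\mathcal L\zeta_k=\zeta'\mathcal L\varphi/k+\zeta''\Gamma(\varphi)/k^2$, so $\mathbb E|\mathcal L\zeta_k|=O(1/k)$. Thus $\mathbb E[\zeta_k\mathcal LF]=\mathbb E[F\mathcal L\zeta_k]\to0$, and Fatou's lemma finishes the proof. ∎

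Fix a two-dimensional subspace $\Pi$, with orthogonal projection $P$. Let $\lambda_1\le\lambda_2$ be the eigenvalues of the restriction $H_\Pi$ of the quadratic form $H$ to $\Pi$. At each point, choose a basis $f_1,\dots,f_n$ that is orthonormal for $H$ and in which $f_1,f_2$ are corresponding eigenvectors of $H_\Pi$. Put
$$T_{abc}=\nabla^3\varphi(f_a,f_b,f_c),\qquad S^2=\sum_{a,b,c\le2}T_{abc}^2 .$$
For fixed $\theta,\tau\in\Pi$, the Cauchy–Schwarz inequality gives
$$|\partial_\tau(\theta\cdot H\theta)|\le S\,(\theta\cdot H\theta)\,(\tau\cdot H\tau)^{1/2}. \tag{4}$$

We next show that $H_\Pi$ is rarely small and does not vary quickly.

**Lemma 10.** *For $0\le p<1$ and $0<y\le1$,*
$$\text{(a)}\quad\mathbb E\lambda_1^{-p}\le\frac C{1-p},\qquad\qquad\text{(b)}\quad\mathbb E[S^2;\,\lambda_1\ge y]\le8\log(e/y).$$

**Proof.** (a) Let $\theta$ be a unit vector and $h=\theta\cdot H\theta$, so that $\mathbb Eh=1$. In an $H$-orthonormal basis whose first vector is $\theta/\sqrt h$, the trace in (3) equals $h\sum_{l,m}T_{1lm}^2$, while $\Gamma(h)=h^2\sum_mT_{11m}^2$. Hence $\mathcal Lh\ge\Gamma(h)/h-h$, and
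$$\mathcal L(h^2/2)\ge2\Gamma(h)-h^2.$$
Lemma 9 gives $\mathbb E\Gamma(h)\le\mathbb Eh^2/2$. The inequality of Brascamp and Lieb (1976) for the density $e^{-\varphi}$ states that $\operatorname{Var}h\le\mathbb E\Gamma(h)$. Therefore $\mathbb Eh^2\le2$.

By the Paley–Zygmund inequality, $\mathbb P(h\ge1/2)\ge1/8$. Since $\operatorname{Var}\log h\le4$, it follows that $\mathbb E\log h\ge-C$. Now (F3) gives $\mathbb Eh^{-3/4}\le C$.

At each point, a fraction at least $\sqrt{\lambda_1/\lambda_2}/C$ of the unit vectors $\theta\in\Pi$ satisfy $\theta\cdot H\theta\le2\lambda_1$. Averaging the last bound over $\theta$ therefore gives $\mathbb E[\lambda_1^{-1/4}\lambda_2^{-1/2}]\le C$. Jensen's inequality and $\mathbb E\lambda_2\le2$ imply $\mathbb E\log\lambda_1\ge-C$. Applying (F3) to $\log\lambda_1$ proves (a).

(b) For $x>0$, let $F=\log\det(xI+H_\Pi)$. For $a,b\in\{1,2\}$, put $q_a=\lambda_a/(x+\lambda_a)$ and $N_{ab}=\sum_{m\le n}T_{abm}^2$. At a given point, use fixed orthonormal coordinates on $\Pi$ that diagonalize $H_\Pi$ there. The chain rule and (3) give
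$$\mathcal LF=\sum_a\frac{\mathcal LH_{aa}}{x+\lambda_a}-\sum_{a,b}\frac{\Gamma(H_{ab})}{(x+\lambda_a)(x+\lambda_b)}\ge\sum_{a,b}q_a(1-q_b)N_{ab}-q_1-q_2 .$$
By Lemma 9,
$$\mathbb E\sum_{a,b}q_a(1-q_b)N_{ab}\le\mathbb E[q_1+q_2]\le\min\{2,2/x\}.$$
Integrate against $dx/x$ over $[y,\infty)$. The right side gives $2\log(e/y)$. If $\lambda_1\ge y$ and $a\ge b$, then
$$\int_y^\infty q_a(1-q_b)\frac{dx}x\ge\int_y^\infty\frac{\lambda_b\,dx}{(x+\lambda_b)^2}\ge\frac12 .$$
Since $\sum_{a\ge b}N_{ab}\ge S^2/2$, this proves (b). ∎

Let $K\ge4\log(2e/\delta)$ be a parameter, and put $\eta=e^{-K}$ and $g=P\nabla\varphi$. The constants $C$ below do not depend on $K$.

For a point $c\in\Pi$, let $v=g-c$. Where $v\ne0$, let $\tau\in\Pi$ be a unit vector orthogonal to $v$, and let $Q=\tau\cdot H\tau$. Thus $\tau$ is tangent to the level curves of $\varphi(w)-c\cdot w$ in planes parallel to $\Pi$. For $w_\perp\in\Pi^\perp$ and $h\in\mathbb R$, define
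$$M_c(w_\perp,h)=\sup\Big\{\frac{\rho(w)}{Q(w)}:\ w\in w_\perp+\Pi,\ \ \varphi(w)-c\cdot w=h,\ \ v(w)\ne0,\ \ \lambda_1(w)\ge\eta\Big\},$$
with $\sup\emptyset=0$. This quantity lets us bound the mass of a set that contains one arbitrary point from each level curve.

**Lemma 11.** *For every $c\in\Pi$,*
$$\iint M_c(w_\perp,h)\,dh\,dw_\perp\le C(1+|c|)K^3 .$$

**Proof.** Let $\chi=\min\{1,(1+\log(\lambda_1/\eta))_+\}$ and $\Omega=\rho\chi/Q$. On each level curve,
$$M_c\le\sup\Omega\le\inf\Omega+\int|\partial_\tau\Omega|,$$
where the integral is with respect to arc length. Apart from a possible single minimum point, each nonempty level set is a connected smooth convex curve with curvature $Q/|v|$.

If the curve is unbounded, then $\inf\Omega=0$, because $\Omega\le e\rho/\eta$. If it is closed, its total curvature is $2\pi$, so
$$\inf\Omega\le\frac1{2\pi}\int\frac{\Omega Q}{|v|}\le\int\frac\rho{|v|}.$$
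The coarea formula now gives
$$\iint M_c\le1+\int_{\mathbb R^n}|v|\,|\partial_\tau\Omega|\,dw .$$

Along a level curve we have $|\partial_\tau\rho|\le|g|\rho$. By (4), almost everywhere on the curve,
$$|\partial_\tau\chi|\le S\sqrt Q,\qquad|\partial_\tau Q|\le SQ^{3/2}+2\frac Q{|v|}\sqrt{\lambda_2Q}.$$
The last term accounts for the rotation of $\tau$. Since $Q\ge\lambda_1$,
$$|v|\,|\partial_\tau\Omega|\le\rho\,\mathbf 1[\lambda_1\ge\eta/e]\Big(\frac{|v||g|}{\lambda_1}+\frac{2|v|S}{\sqrt{\lambda_1}}+2\sqrt{\frac{\lambda_2}{\lambda_1}}\Big). \tag{5}$$

Lemma 10(a) with $1-p=1/(K+1)$ gives $\mathbb E[\lambda_1^{-1};\,\lambda_1\ge\eta/e]\le CK$. It follows that
$$J:=\mathbb E\big[(1+|g|)^2\lambda_1^{-1};\,\lambda_1\ge\eta/e\big]\le CK^3 .$$
Indeed, the region $|g|\le4K$ contributes at most $CK^3$. By (F1) and Cauchy–Schwarz, the rest contributes at most $Ce^K\,\mathbb P(|g|>4K)^{1/2}\le C$.

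Finally, $|v|\le(1+|c|)(1+|g|)$. By Cauchy–Schwarz, Lemma 10(b), and $\mathbb E\lambda_2\le2$, the integral of (5) is at most $C(1+|c|)(J+\sqrt{JK}+\sqrt J)$. ∎

### A.3 Paths and Crossings

Fix $A\subseteq\{0,1\}^n$ with $\alpha=\nu(A)>0$. By the Brenier–McCann theorem, there is a convex $\psi:\mathbb R^n\to\mathbb R$ whose gradient pushes $\rho$ to $\mu$ conditioned on $X\in A$. Almost everywhere, $\nabla\psi$ is differentiable in the sense of Alexandrov, $\nabla^2\psi\succeq0$, and
$$e^{-V(\nabla\psi)}\det\nabla^2\psi=\alpha\rho \tag{6}$$
(McCann, 1997). We discard the null set where these properties fail. Define the random segment
$$Z_t=(1-t)\nabla\psi(W)+t\,\nabla\varphi(W),\qquad0\le t\le1 .$$
Then $X(Z_0)\in A$, and $Z_1$ has law $\mu$.

**Lemma 12.** *For every $t\in[0,1]$, the law of $Z_t$ is at most $\alpha^{t-1}\mu$.*

**Proof.** The case $t=0$ is immediate. For $t>0$, the map $w\mapsto Z_t$ is injective, because it is the gradient of a strictly convex function. Both $e^{-V}$ and the determinant on positive semidefinite matrices are log-concave. So (2) and (6) give
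$$e^{-V(Z_t)}\det\big((1-t)\nabla^2\psi+tH\big)\ge\alpha^{1-t}\rho .$$
Multiply by a nonnegative function of $Z_t$, integrate, and apply (F4). ∎

We measure time by $\sigma=\log(t/(1-t))$. Say that $i$ *crosses* if $Y_i(Z_0)$ and $Y_i(Z_1)$, which are almost surely nonzero, have opposite signs. Its crossing time $\sigma_i$ is then given by $e^{\sigma_i}=-Y_i(Z_0)/Y_i(Z_1)$, and
$$Y_i(Z_t)=t\,Y_i(Z_1)\,(1-e^{\sigma_i-\sigma}). \tag{7}$$

For $i\ne j$, take $\Pi=\operatorname{span}(a_i,a_j)$ in Section A.2. Let $G_{ij}$ be the event that
$$|Y_i(Z_1)|,\,|Y_j(Z_1)|\in[\eta,K],\qquad|g(W)|\le K,\qquad\lambda_1(W)\ge\eta .$$
By (F1), Lemma 8, and Lemma 10(a) with $p=1/2$,
$$\mathbb P(G_{ij}^c)\le C\sqrt\eta/\delta . \tag{8}$$

The next lemma is the central estimate. Its bound depends on neither $A$ nor $n$.

**Lemma 13.** *For all $i\ne j$ and $\varepsilon>0$,*
$$\mathbb P\big(G_{ij},\ i\text{ and }j\text{ cross},\ |\sigma_i-\sigma_j|\le\varepsilon\big)\le CK^7\varepsilon/\delta .$$

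**Proof.** Put $\kappa=\delta/K$. We may assume $\varepsilon\le\kappa/(8K)$, since otherwise the bound is trivial. Let $E$ be the set of values of $W$ in the event. We introduce coordinates on $E$, bound their Jacobian, and apply Lemma 11.

*Coordinates.* Choose an orthonormal basis $e_1,e_2$ of $\Pi$ with $a_i=e_1$ and $a_j=re_1+se_2$, where $s>0$. Let $z\in\Pi$ be the point with $Y_i(z)=Y_j(z)=0$. For $w\in E$, define
$$u=e^{\sigma_i},\qquad c=g+\frac{P\nabla\psi-z}{u},\qquad v=g-c,$$
so that
$$P\nabla\psi-z=-uv. \tag{9}$$
The choice of $u$ gives $Y_i(c)=0$. Hence $c=z+be_2$ for a scalar $b=b(w)$. Direct substitution gives
$$v_1=Y_i(Z_1),\qquad sb=Y_j(Z_1)(1-e^{\sigma_j-\sigma_i}),\qquad a_j\cdot v=Y_j(Z_1)\,e^{\sigma_j-\sigma_i}.$$
On $E$ we therefore have
$$s|b|\le2\varepsilon|Y_j(Z_1)|\le2\varepsilon K,\qquad|v|\ge\tfrac13|Y_j(Z_1)|\ge\tfrac13\max\Big\{\eta,\frac{s|b|}{2\varepsilon}\Big\}. \tag{10}$$
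Let $h(w)=\varphi(w)-c(w)\cdot w$ and $\Theta(w)=(b(w),h(w))$.

*Injectivity.* We claim that $\Theta$ is injective on the part of $E$ in any plane $w_\perp+\Pi$. Suppose that distinct points $w,w'$ have the same image. They then share $c$ and lie on one level curve of the strictly convex function $y\mapsto\varphi(y)-c\cdot y$. Thus $v(w)\cdot(w-w')>0$ and $v(w')\cdot(w'-w)>0$. By (9),
$$(\nabla\psi(w)-\nabla\psi(w'))\cdot(w-w')<0,$$
which contradicts the convexity of $\psi$.

*Jacobian.* The quantities $u$, $b$, and $h$ are locally smooth functions of $(w,\nabla\psi(w))$. So on almost every plane, $\Theta$ is approximately differentiable almost everywhere on $E$. We have $dh=v\cdot dw-(e_2\cdot w)\,db$, and therefore $|\det D\Theta|=|v|\,|\partial_\tau b|$, where $\tau\in\Pi$ is a unit vector orthogonal to $v$.

Differentiate (9) in the direction $\tau$ and take the inner product with $\tau$. The term containing $\partial_\tau u$ vanishes, leaving
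$$\tau\cdot\nabla^2\psi\,\tau=-u\,(Q-\tau_2\,\partial_\tau b).$$
The left side is nonnegative, so $\tau_2\,\partial_\tau b\ge Q$. Since $|\tau_2|=|v_1|/|v|$,
$$|\det D\Theta|\ge Q|v|^2/|v_1| .$$
On $E$ we have $|c|\le K+|v|$ and $|v_1|\le\min\{K,|v|\}$. It follows that
$$\frac{\rho}{|\det D\Theta|}\le\frac{|v_1|}{|v|^2}\,M_c(w_\perp,h)\le\frac{3K}{|v|}\cdot\frac{M_c(w_\perp,h)}{1+|c|}.$$

*Integration.* Suppose that $|v|\ge\omega(b)$ on $E$ for some positive function $\omega$. Apply (F4) on each plane, and then apply Lemma 11 for each fixed $b$. This gives
$$\mathbb P(W\in E)\le CK^4\int_{|b|\le2\varepsilon K/s}\frac{db}{\omega(b)} . \tag{11}$$

If $s\ge\kappa/(4K)$, take $\omega$ from (10). The integral is then at most
$$\frac{12\varepsilon}{s}\big(1+\log(K/\eta)\big)\le CK^3\varepsilon/\delta .$$

If $s<\kappa/(4K)$, Lemma 8 gives $s^2(1+z_2^2)=\|Y_j-rY_i\|_2^2\ge\kappa^2$, so $s|z_2|\ge3\kappa/4$. On $E$,
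$$s|v|\ge s|g_2-z_2-b|\ge\tfrac34\kappa-sK-2\varepsilon K\ge\kappa/4 .$$
With $\omega=\kappa/(4s)$, the integral equals $16K^2\varepsilon/\delta$. In both cases (11) proves the lemma. ∎

### A.4 From Paths to the Spectral Gap

Now set $K=C_0\log(n/\delta)$ for a large absolute constant $C_0$. We first treat functions whose support is not much larger than the set where they equal one.

**Lemma 14.** *Let $f:\{0,1\}^n\to[0,1]$ and $\alpha=\nu(f=1)$. If $\nu(f>0)\le\min\{8\alpha,1/2\}$, then*
$$\alpha\le R\,\mathcal E(f),\qquad\text{where }R=Cn^2K^9/\delta .$$

**Proof.** We may assume $\alpha>0$. Use the segments that start in $A=\{f=1\}$, and let $t_*=e^2/(1+e^2)$, which corresponds to $\sigma=2$. By Lemma 12,
$$\mathbb P\big(f(X(Z_{t_*}))>0\big)\le\alpha^{t_*-1}\nu(f>0)\le8^{1-t_*}2^{-t_*}<0.7 .$$

For each $i$ that crosses, let $r_i$ be the distance from $\sigma_i$ to the nearest other crossing time, capped at 1. Let $G$ be the event that every $G_{ij}$ holds, every $r_i\ge\eta$, and $f(X(Z_{t_*}))=0$. By (8) and Lemma 13, $\mathbb P(G)\ge1/5$ when $C_0$ is large enough.

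On $G$, let $\Delta_i$ be the jump of $f(X(Z_t))$ at the crossing of $i$. Sums involving $r_i$ or $\Delta_i$ below run over the crossings with $\sigma_i\le2$. Since $f$ falls from 1 to 0, we have $\sum_i|\Delta_i|\ge1$ on $G$. By Cauchy–Schwarz,
$$\frac1{25}\le\mathbb E\Big[\sum_i\frac1{r_i};\,G\Big]\cdot\mathbb E\Big[\sum_ir_i\Delta_i^2;\,G\Big]. \tag{12}$$

For the first factor, note that $1/r_i=1+\int_\eta^1\mathbf 1[r_i\le\varepsilon]\,\varepsilon^{-2}d\varepsilon$ on $G$. Lemma 13 and a union bound over pairs show that this factor is at most $Cn^2K^8/\delta$.

For the second factor, let $x^i$ denote $x$ with variable $i$ flipped, and put
$$D_i(x)=(f(x)-f(x^i))^2\,\mathbf 1[\nu(x)\le\nu(x^i)].$$
Then $\sum_{i=1}^n\mathbb E_\nu D_i\le4\mathcal E(f)$. The Boolean state is constant on each of the intervals $(\sigma_i-r_i,\sigma_i-r_i/2)$ and $(\sigma_i+r_i/2,\sigma_i+r_i)$, and the two states differ only in variable $i$. So $D_i(X(Z_t))=\Delta_i^2$ on at least one of these intervals.

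On both intervals, (7) gives $\eta^2t/4\le|Y_i(Z_t)|\le2Kt$. Also $\sigma\le3$ there, so $d\sigma\le22\,dt/t$. Hence, on $G$,
$$r_i\Delta_i^2\le44\int_0^1D_i(X(Z_t))\,\mathbf 1\big[\eta^2t/4\le|Y_i(Z_t)|\le2Kt\big]\frac{dt}t .$$
Take expectations, and use Lemma 12 to replace $Z_t$ by $Z\sim\mu$ at the cost of a factor $1/\alpha$. For each fixed $Z$, the indicator integrates to at most $\log(8K/\eta^2)\le CK$. The second factor in (12) is therefore at most $CK\mathcal E(f)/\alpha$, which proves the lemma. ∎

The theorem now follows by the standard dyadic truncation argument of Maz'ya (1985).

**Theorem 3** (restated). *If $\nu$ is $\delta$-nondegenerate and is a limit of laws of sign vectors of log-concave vectors, then $t_{\rm rel}(\nu)\le Cn^3\delta^{-1}\log^9(n/\delta)$.*

**Proof.** First let $f\ge0$ satisfy $\nu(f>0)\le1/2$. For $k\in\mathbb Z$, put
$$\alpha_k=\nu(f\ge2^k),\qquad f_k=\min\{1,(2^{1-k}f-1)_+\}.$$
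Either $\alpha_k\le\alpha_{k-1}/8$, or Lemma 14 applies to $f_k$. In both cases $\alpha_k\le\alpha_{k-1}/8+R\,\mathcal E(f_k)$.

Since $\sum_k2^{k-1}|f_k(x)-f_k(x')|=|f(x)-f(x')|$, we have $\sum_k4^k\mathcal E(f_k)\le4\mathcal E(f)$. Multiplying by $4^k$ and summing gives
$$\sum_k4^k\alpha_k\le\frac12\sum_k4^k\alpha_k+4R\,\mathcal E(f).$$
The sum is finite, so $\mathbb E_\nu f^2\le4\sum_k4^k\alpha_k\le32R\,\mathcal E(f)$.

For a general $f$ with median $m$, apply this bound to $(f-m)_+$ and $(m-f)_+$. Their values of $\mathcal E$ sum to at most $\mathcal E(f)$. Thus $\operatorname{Var}_\nu f\le32R\,\mathcal E(f)$, and $t_{\rm rel}\le32nR$. ∎

## Appendix B. Proof of Theorem 6

After halving $\alpha$ and $\delta$, we may assume the regular setting of Section A.1. Let $q=1-\nu(A\cup B)$, and use the segments that start in $A$. Let $T$ be the length of the set of $t\in[0,1]$ with $X(Z_t)\notin A\cup B$. Lemma 12 gives $\mathbb ET\le q/\alpha$.

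With probability at least $\alpha$, the segment ends in $B$. In that case, consider the closed interval from its last exit from $A$ to its next entry into $B$. This interval has length at most $T$ and contains at least $\max\{\gamma n,2\}$ crossings. So at least $\gamma^2n^2/2$ ordered pairs of distinct variables cross within $T$ of each other. Write $t_i$ for the value of $t$ at which $i$ crosses. Markov's inequality gives, for every $\varepsilon>0$,
$$\alpha\le\frac q{\alpha\varepsilon}+\frac2{\gamma^2}\max_{i\ne j}\mathbb P\big(i\text{ and }j\text{ cross},\ |t_i-t_j|\le\varepsilon\big). \tag{13}$$

Let $K\ge4\log(2e/\delta)$ again be a free parameter, with $\eta=e^{-K}$. By (8) and Lemma 12, outside an event of probability $C\sqrt\eta/(\alpha\delta)$, the event $G_{ij}$ holds and $|Y_i(Z_0)|,|Y_j(Z_0)|\in[\eta,K]$. If both variables cross, then $|\sigma_i|,|\sigma_j|\le2K$, and so $|\sigma_i-\sigma_j|\le4e^{2K}|t_i-t_j|$. By Lemma 13, the probability in (13) is at most
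$$\frac{Ce^{-K/2}}{\alpha\delta}+\frac{CK^7e^{2K}\varepsilon}{\delta}.$$
Choose $K$ large and then $\varepsilon$ small, depending only on $\alpha,\gamma,\delta$, so that the last term of (13) is at most $\alpha/2$. Then $q\ge\alpha^2\varepsilon/2$. ∎
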